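\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Vd}{Vd}
\newcommand{\Hq}{\mathcal{H}_q}
\newcommand{\JN}{\mathbb{J}_N}

\title{Efficient Estimation of Bounded-Width Pairwise Maximum Causal Entropy Models from Random Stimuli Takes $\Theta(\log T)$ Response Levels, if Quadratic Residuosity Is Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum causal entropy principle models a human as a forward-looking agent whose reward is a weighted sum of features. When the features link distant rounds, fitting the model by dynamic programming takes time exponential in the length $T$ of the interaction. We show that whether sample trajectories allow one to avoid this cost depends on the resolution of the human's responses. We assume that the human follows the model, with linear and pairwise product features of any range and bounded total weight per response (the width). The human responds on $q$ equally spaced levels to uniformly random binary stimuli. Polynomially many interactions always suffice statistically. If $q\ge C\log(T/\epsilon)$, where $C$ depends on the width, one linear system recovers the weights and attains excess log-loss $\epsilon$ in polynomial time. If $q\le c\log T$ and the width bound is a large enough constant, then no polynomial-time algorithm finds a reward function with excess log-loss $T^{0.99}$, unless quadratic residuosity is in BPP. This holds even if the algorithm may return any efficiently computable, polynomially bounded reward, although ignoring the data already gives $O(T)$. If the machine may react to the previous response, the hardness extends to all $q=T^{o(1)}$.
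\end{abstract}

\section{Introduction}

A person who works with a recommender, a tutor or an assistant does not treat each round as new. Responses depend on what was shown and said much earlier, and on what the person expects to follow. Zheng and de Veciana \cite{ZV19} proposed to describe such behavior by the maximum causal entropy principle \cite{ZBD13}. Their AREA algorithm alternates between fitting this description and improving the machine's policy. They give polynomial-time updates for the fitting step when each feature is a sum of single-round terms or the indicator of one complete path. These classes omit the simplest expressions of memory, such as the product of a response with an earlier response or stimulus. Deciding whether models with such features can be fitted efficiently raises three difficulties.

\emph{Fitting contains planning.}
The likelihood of a candidate model is defined by a backward recursion over all histories. With long-range features there is no small state space on which to run it.

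\emph{The usual shortcut is unavailable.}
Ising models also have intractable likelihoods, yet they can be learned from samples in polynomial time \cite{Bre15,VMLC16,KM17}. The reason is that the law of one variable given all the others is explicit. In a causal model the human acts without knowing the machine's later moves, and the normalizing factors of the later rounds do not cancel from this conditional law.

\emph{Data carry more than their moments.}
The trajectories are produced by an agent who has already solved the planning problem. Hardness of planning therefore does not by itself imply hardness of estimation.

\emph{Contributions.}
We study humans who follow a maximum causal entropy model with linear and pairwise product features of arbitrary range. Each response takes one of $q$ equally spaced values and carries total weight at most $w$, a constant. The machine plays uniformly random binary actions, which is the initial policy considered in \cite{ZV19}.
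\begin{itemize}
\item If $q\ge C_w\log(T/\epsilon)$, all weights can be estimated to accuracy $\epsilon$ in polynomial time by solving a linear system. No planning is involved, and no rank or weak-coupling condition is needed (Theorem~\ref{thm:upper}).
\item For $w=101$, $q=O(\log T)$ and any fixed $\delta>0$, finding a reward function with excess log-loss $T^{1-\delta}e^{-Cq}$ is as hard as deciding quadratic residuosity. This holds for every efficiently computable, polynomially bounded reward, so richer features do not help (Theorem~\ref{thm:lower}).
\item Under the same hardness assumption, a fine scale no longer helps if the machine may use a one-step Markov policy. Excess log-loss $T^{1-\delta}$ is then out of reach for $w=101$ and all $q=T^{o(1)}$ (Theorem~\ref{thm:feedback}).
\end{itemize}
For $w\ge101$ and inverse-polynomial $\epsilon$, the first two results place the threshold at $q=\Theta(\log(T/\epsilon))$. In particular, under the hardness assumption the causal counterpart of the Ising model, $q=2$, is statistically easy and computationally hard to fit. Proofs are deferred to the appendices.

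\section{Problem Formulation}

In round $t=1,\dots,T$, where $T\ge2$, the machine plays $M_t\in\{-1,1\}$ and the human then responds with
\[
H_t\in\Hq:=\{-1+2i/(q-1): 0\le i<q\},\qquad q\ge2 .
\]
Superscripts denote prefixes, as in $h^t=(h_1,\dots,h_t)$, and $H,M$ are the full column vectors. A human model $P$ consists of conditional laws $P(h_t|h^{t-1},m^t)$, and a machine policy $Q$ of conditional laws $Q(m_t|h^{t-1},m^{t-1})$. The policy is known. Except in Theorem~\ref{thm:feedback}, it is uniform. We write $PQ$ for the joint law, $E_P$ for expectation under it, $\mathbb H(P)=-\sum_tE_P\log P(H_t|H^{t-1},M^t)$ for the causal entropy, and $D(P\|P')$ for the relative entropy of $PQ$ with respect to $P'Q$.

\subsection{Maximum causal entropy models}

Given a reward function $U(h,m)$ for the human, set $V(h^T,m^T)=U(h,m)$ and
\begin{equation}\label{eq:rec}
V(h^{t-1},m^t)=\log\sum_{h_t}e^{V(h^t,m^t)},\qquad
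V(h^{t-1},m^{t-1})=\sum_{m_t}Q(m_t|h^{t-1},m^{t-1})V(h^{t-1},m^t).
\end{equation}
Let $\Phi(U)$ be the value at the empty history, and let
\[
P_U(h_t|h^{t-1},m^t)=\exp\big(V(h^t,m^t)-V(h^{t-1},m^t)\big).
\]
Maximizing causal entropy subject to feature moments leads to models $P_U$ in which $U$ is a weighted sum of the features. The weights minimize the dual objective $\Phi(U)-E[U]$, where the expectation is under the data \cite{ZBD13,ZV19}. We use the following standard identity.

\begin{lemma}\label{lem:var}
For every human model $P$ we have $D(P\|P_U)=\Phi(U)-E_P[U]-\mathbb H(P)$. Consequently, for all $U$, $\hat U$ and $P$,
\begin{align}
D(P_U\|P_{\hat U})&=\Phi(\hat U)-\Phi(U)-E_{P_U}[\hat U-U]\ \le\ 2\|\hat U-U\|_\infty,\label{eq:gap}\\
D(P_U\|P_{\hat U})&\ge E_P[\hat U-U]-E_{P_U}[\hat U-U]-D(P\|P_U).\label{eq:test}
\end{align}
\end{lemma}

\subsection{Data-driven estimation with pairwise features}

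\begin{definition}[Pairwise human]
Let $\lambda=(\theta,J,K)$, where $\theta\in\mathbb R^T$, the matrix $J$ is symmetric and the matrix $K$ is lower triangular. Put
\[
U_\lambda(h,m)=\theta^\top h+\tfrac12h^\top Jh+h^\top Km .
\]
We call $P_{U_\lambda}$ a pairwise human. Its width is $\max_t\big(|\theta_t|+\sum_s|J_{ts}|+\sum_s|K_{ts}|\big)$.
\end{definition}

The matrix $J$ can express habit, anchoring or a wish for variety, and $K$ the lasting influence of stimuli. Neither is required to be sparse or to decay with the lag.

\begin{definition}[Estimation problem]\label{def:est}
An estimator receives independent trajectories from $P_UQ$, where $P_U$ is an unknown pairwise human of width at most $w$. It outputs a circuit computing a reward function $\hat U$, with $|\hat U|$ bounded by a fixed polynomial in $T$. It attains loss $\epsilon$ if, for every such human, $D(P_U\|P_{\hat U})\le\epsilon$ with probability at least $2/3$.
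\end{definition}

This loss is the excess causal log-loss. By \eqref{eq:gap} it is also the suboptimality of $\hat U$ in the dual problem of \cite{ZV19}. The output $\hat U=0$ has loss at most $2wT$.

The problem is statistically easy for every $q$. Let $\hat E$ denote the average over $n$ trajectories, and minimize $\Phi(U_\lambda)-\hat E[U_\lambda]$ over weights of width at most $w$. By \eqref{eq:gap}, the loss is at most $(\hat E-E_{P_U})[\hat U-U]$. This is at most $2wT$ times the largest sampling error of a feature, and hence is $O(wT\sqrt{\log T/n})$ by Hoeffding's inequality.

\section{Related Work}

\emph{Learning undirected graphical models:}
If the machine follows a fixed action sequence, $P_{U_\lambda}$ is an ordinary pairwise graphical model. Recovering such a model from its sufficient statistics alone is hard \cite{BGS14,Mon15}. From full samples, its couplings can be recovered in polynomial time at every constant width and for every alphabet size \cite{KM17,WSD19}, building on \cite{Bre15,VMLC16}. Thus the threshold found here is created by the machine's randomness. Risteski and Vuong \cite{RV26} show that generating fresh samples from a bounded-width Ising model is cryptographically hard even when training samples are given. In their setting the weights remain learnable. Our hard instances have the opposite character: the reduction can generate samples, and it is the weights that are hard to find.

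\emph{Inverse reinforcement learning and dynamic choice:}
The recursion \eqref{eq:rec} also defines the dynamic logit model of Rust \cite{Rus87}; see \cite{RR26} for a survey and \cite{SK26} for recent statistical rates. There is a long history of attempts to estimate it without solving it. The method of Hotz and Miller \cite{HM93} first estimates the conditional choice probabilities, which here are functions of the whole history. The methods of \cite{SCBW23} use resets and optimization over a policy class. For continuous decisions, Euler equations give moment conditions that avoid the value function \cite{HS82}. Score matching \cite{Hyv05} does the same for partition functions and can be provably faster than maximum likelihood \cite{PRS23}. Our estimator descends from these last two ideas. We add an exponentially accurate version for discrete responses and a proof that the resulting equations are always well conditioned for pairwise humans. We know of no earlier result that ties the complexity of this estimation problem to the resolution of the action set.

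\emph{Ingredients of the lower bound:}
Circuits were embedded in Markov random fields in \cite{BMV08}, and at bounded width in \cite{RV26}. We need all accepting computations to have prescribed weights up to exponentially small error. We arrange this with balanced gates, an idea borrowed from dual-rail circuit design \cite{TV04}. We also use Goldwasser--Micali encryption \cite{GM84} and the representation of branching programs by matrix rank \cite{IK00}. Econometricians know that preferences may be only partially identified when the analyst does not observe the agent's information \cite{DM18}. Our construction produces a computational version of this effect in a fully observed process.

\section{Solution to the Estimation Problem on Fine Scales}\label{sec:upper}

\subsection{A discrete Euler equation}

Fix a pairwise human of width at most $w$, where $w\ge1$, and write $E$ for expectation under it. Let
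\[
G=\theta+JH+KM
\]
be the gradient of $U_\lambda$ in $h$. The entry $G_t$ involves future responses and unknown weights. Nevertheless, its correlations with the past can be read from the data.

Fix an integer $k\ge1$ with $q-1\ge16wk$. Let $\rho$ be the largest multiple of $2/(q-1)$ that is at most $1/(8wk)$, so that $\rho\ge1/(16wk)$. Let $s_u=1$ for $u\le0$ and $s_u=-1$ for $u>0$. The numbers
\[
d_j=\frac{(-1)^{j-1}}{j}\binom kj\quad(1\le j\le k),\qquad d_0=-\sum_{j\ge1}d_j
\]
are the usual one-sided differentiation weights: $f'(0)=\sum_jd_jf(j)$ for polynomials $f$ of degree at most $k$. For $\phi:\Hq\to[-1,1]$ define
\[
\phi^*(v)=\frac1\rho\sum_{u\in\Hq}\ \sum_{j=0}^k s_ud_j\,\phi(u)\,\mathbf 1_{\{u+s_uj\rho=v\}},\qquad v\in\Hq .
\]

\begin{lemma}\label{lem:euler}
We have $|\phi^*|\le64wk2^k$. Under the uniform policy, for every $t$ and every history,
\[
\big|E[\phi(H_t)G_t-\phi^*(H_t)\mid h^{t-1},m^t]\big|\le32wk2^{-k}.
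\]
\end{lemma}

\subsection{The estimator}

Let $\low(A)$ be the matrix $A$ with all entries above the diagonal set to zero. Define
\begin{align*}
\mu&=E[H],& B&=\low E[HM^\top],& \Sigma&=E[HH^\top]-\mu\mu^\top-BB^\top,\\
g&=E[G],& \Gamma&=\low E[GM^\top],& F&=\low E[GH^\top].
\end{align*}
We will show that the true weights satisfy
\begin{equation}\label{eq:system}
\low(J\Sigma)=\low(F-g\mu^\top-\Gamma B^\top),\qquad \theta=g-J\mu,\qquad K=\Gamma-\low(JB).
\end{equation}
With $\phi_0(u)=1$ and $\phi_1(u)=u$, the estimator is as follows.
\begin{enumerate}
\item Estimate $\mu$, $B$ and $\Sigma$ by replacing $E$ with $\hat E$.
\item Set $\hat g_t=\hat E[\phi_0^*(H_t)]$ and $\hat F_{tt}=\hat E[\phi_1^*(H_t)]$. Set $\hat\Gamma_{ts}=\hat E[\phi_0^*(H_t)M_s]$ for $s\le t$, and $\hat F_{ts}=\hat E[\phi_0^*(H_t)H_s]$ for $s<t$.
\item Substitute these in \eqref{eq:system}. Solve the first equation for a symmetric $\hat J$, and read off $\hat\theta$ and $\hat K$. Clip all weights to $[-w,w]$, and return zero if the system is singular.
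\end{enumerate}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $w\ge1$, $0<\epsilon\le1$ and $q\ge Cw\big(w+\log(T/\epsilon)\big)$, and let the machine's policy be uniform. For a suitable $k$, the estimator uses a number of trajectories and an amount of time polynomial in $e^w$, $T$, $1/\epsilon$ and $\log q$. For every pairwise human of width at most $w$, with probability at least $2/3$,
\[
\|\hat\lambda-\lambda\|_1\le\epsilon/2\qquad\text{and}\qquad D(P_{U_\lambda}\|P_{U_{\hat\lambda}})\le\epsilon .
\]
\end{theorem}

Appendix~\ref{app:upper} proves Lemma~\ref{lem:euler} and Theorem~\ref{thm:upper}.

\emph{Remark:} A fine scale does not make the model easy to solve. At width $101$ and $q=\Theta(\log T)$, simulating the human from known weights is NP-hard; see the end of Appendix~\ref{app:embed}. In this regime one can learn what the human values without being able to simulate what the human will do.

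\section{Complexity of the Estimation Problem}\label{sec:lower}

A Blum integer $N$ is a product of two distinct primes congruent to $3$ modulo $4$. Let $\JN\subset\mathbb Z_N^*$ be the group of elements with Jacobi symbol $1$. Membership in $\JN$ can be tested in polynomial time. Let $\chi:\JN\to\{0,1\}$ be $0$ on squares and $1$ elsewhere. Then $\chi$ is a homomorphism to $\mathbb F_2$, we have $-1\in\JN$ with $\chi(-1)=1$, and each square has four roots.

\begin{assumption}[Quadratic residuosity]\label{as:qr}
No randomized polynomial-time algorithm computes $\chi(z)$, with probability at least $2/3$, for all Blum integers $N$ and all $z\in\JN$.
\end{assumption}

This is the worst-case form, for Blum integers, of the assumption behind \cite{GM84}. Below, $w_0=101$, and $q=q(T)\ge2$ is computable in time polynomial in $T$.

\subsection{Coarse scales}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds under Assumption~\ref{as:qr}. Let $0<\delta<1$ and $q=O(\log T)$, and let the machine's policy be uniform. Then no estimator running in time polynomial in $T$ attains loss
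\[
T^{1-\delta}e^{-Cq}
\]
on pairwise humans of width at most $w_0$. This remains true if the estimator is given $J$ and $K$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If $q\le\log(T/\epsilon)/(2C)$ and $\epsilon\le1$, then $T^{1/2}e^{-Cq}\ge\epsilon$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the threshold.

\begin{corollary}
Fix $w\ge w_0$ and $b\ge0$. Let $\epsilon=T^{-b}$, and let the machine's policy be uniform. Loss $\epsilon$ is attainable in polynomial time if $q\ge C_w\log(T/\epsilon)$. Under Assumption~\ref{as:qr} it is not attainable in polynomial time if $q\le c\log(T/\epsilon)$ for all large $T$. Here $c>0$ is absolute and $C_w$ depends only on $w$.
\end{corollary}

The core of the proof is a human whom we can simulate without knowing one of the weights.

\begin{lemma}\label{lem:hard}
There are absolute integer constants $C_0,C_1$ such that the following holds for large $\ell$ and $2\le q\le\ell$. Put $T_0=\ell^{C_0}$ and $\Delta=2^{-C_1q}$. From an $\ell$-bit Blum integer $N$ and $z\in\JN$ one can compute, in polynomial time, pairwise weights $\lambda(z)$ on $T_0$ rounds such that
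\[
U_z:=U_{\lambda(z)}+\chi(z)\,\Delta\,h_1
\]
has the following properties.
\begin{enumerate}
\item[(a)] It has width at most $w_0$ and does not involve $m_1$. Under $P_{U_z}Q$, each value of $H_1$ has probability at least $p_*:=e^{-2w_0}/q$.
\item[(b)] A polynomial-time algorithm, given only $(N,z,q)$, samples from $P_{U_z}Q$ up to total variation distance $2^{-\Omega(\ell)}$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:hard} gives the construction.

\emph{Remark:} The two bounds have a common source. The data reveal the slope of the human's continuation value at the $q$ response levels, whereas the choice probabilities depend on its increments between levels. Analyticity lets slopes determine increments up to an error $e^{-\Omega(q)}$, and this gives Theorem~\ref{thm:upper}. For Lemma~\ref{lem:hard} we build two futures with equal slopes at every level and increments that differ by $e^{-O(q)}$. The difference can be absorbed in a weight, and encryption conceals which future the human faces.

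\subsection{Machine policies with feedback}

After its first iteration, AREA may collect data with a policy that reacts to the human. A small amount of such feedback removes the benefit of a fine scale.

\begin{theorem}\label{thm:feedback}
Suppose that Assumption~\ref{as:qr} holds, and let $0<\delta<1$ and $q=T^{o(1)}$. Let the known policy $Q$ range over time-inhomogeneous policies of the form $Q_t(m_t|h_{t-1})$, with all probabilities in $[1/4,3/4]$. Then no polynomial-time estimator attains loss $T^{1-\delta}$ for all such policies and all pairwise humans of width at most $w_0$.
\end{theorem}

The proof is in Appendix~\ref{app:feedback}.

\section{Conclusions}

For well-specified pairwise humans of bounded width under uniform stimuli, logarithmically many response levels allow estimation in polynomial time, whatever the range of the memory. At widths of at least $w_0$, and assuming that quadratic residuosity is hard, logarithmically many levels are also necessary, and the guarantee does not extend to policies with feedback. The response scale and the data collection policy thus affect whether the model can be fitted efficiently at all.

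The constants in our two bounds do not match, and the lower bounds say nothing about small widths. They are worst-case statements about estimators that return a reward function, and they do not rule out other descriptions of behavior. Extending Theorem~\ref{thm:upper} to higher-order features or to misspecified humans is left open.

\begin{thebibliography}{99}\small
\bibitem{ZV19} J. Zheng and G. de Veciana. Modeling and optimization of human-machine interaction processes via the maximum entropy principle. arXiv:1903.07157, 2019.
\bibitem{ZBD13} B. D. Ziebart, J. A. Bagnell, and A. K. Dey. The principle of maximum causal entropy for estimating interacting processes. \emph{IEEE Trans. Inform. Theory}, 59(4), 2013.
\bibitem{Bre15} G. Bresler. Efficiently learning Ising models on arbitrary graphs. \emph{STOC}, 2015.
\bibitem{VMLC16} M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. \emph{NIPS}, 2016.
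\bibitem{KM17} A. Klivans and R. Meka. Learning graphical models using multiplicative weights. \emph{FOCS}, 2017.
\bibitem{BGS14} G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. \emph{NIPS}, 2014.
\bibitem{Mon15} A. Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electron. J. Stat.}, 9(2), 2015.
\bibitem{WSD19} S. Wu, S. Sanghavi, and A. G. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. \emph{NeurIPS}, 2019.
\bibitem{RV26} A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
\bibitem{Rus87} J. Rust. Optimal replacement of GMC bus engines: an empirical model of Harold Zurcher. \emph{Econometrica}, 55(5), 1987.
\bibitem{RR26} P. Rawat and J. Rust. Dynamic discrete choice and inverse reinforcement learning: inferring preferences and beliefs from human behavior. arXiv:2608.24362, 2026.
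\bibitem{SK26} A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.
\bibitem{HM93} V. J. Hotz and R. A. Miller. Conditional choice probabilities and the estimation of dynamic models. \emph{Rev. Econ. Stud.}, 60(3), 1993.
\bibitem{SCBW23} G. Swamy et al. Inverse reinforcement learning without reinforcement learning. \emph{ICML}, 2023. arXiv:2303.14623.
\bibitem{HS82} L. P. Hansen and K. J. Singleton. Generalized instrumental variables estimation of nonlinear rational expectations models. \emph{Econometrica}, 50(5), 1982.
\bibitem{Hyv05} A. Hyv\"arinen. Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6, 2005.
\bibitem{PRS23} C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, and A. Risteski. Provable benefits of score matching. \emph{NeurIPS}, 2023.
\bibitem{BMV08} A. Bogdanov, E. Mossel, and S. Vadhan. The complexity of distinguishing Markov random fields. \emph{RANDOM}, 2008.
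\bibitem{TV04} K. Tiri and I. Verbauwhede. A logic level design methodology for a secure DPA resistant ASIC or FPGA implementation. \emph{DATE}, 2004.
\bibitem{GM84} S. Goldwasser and S. Micali. Probabilistic encryption. \emph{J. Comput. Syst. Sci.}, 28(2), 1984.
\bibitem{IK00} Y. Ishai and E. Kushilevitz. Randomizing polynomials: a new representation with applications to round-efficient secure computation. \emph{FOCS}, 2000.
\bibitem{DM18} M. J. Dickstein and E. Morales. What do exporters know? \emph{Quart. J. Econ.}, 133(4), 2018.
\bibitem{Dur83} P. L. Duren. \emph{Univalent Functions}. Springer, 1983.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:var} and a convexity fact}

By \eqref{eq:rec}, $E_PV(H^{t-1},M^t)=E_PV(H^{t-1},M^{t-1})$. Hence $\sum_tE_P\log P_U(H_t|H^{t-1},M^t)$ telescopes to $E_P[U]-\Phi(U)$, which proves the identity. In particular $\Phi(U)=\max_P\{E_P[U]+\mathbb H(P)\}$, with the maximum attained at $P_U$, and $\Phi$ is $1$-Lipschitz in the supremum norm. This gives \eqref{eq:gap}. For \eqref{eq:test}, insert in \eqref{eq:gap} the bound
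\[
\Phi(\hat U)\ge E_P[\hat U]+\mathbb H(P)=E_P[\hat U-U]+\Phi(U)-D(P\|P_U).
\]

Both main proofs also use the following fact, in which $\Log$ is the principal branch.

\begin{lemma}\label{lem:disk}
If a complex random variable $Y$ takes finitely many values and $|Y|\le1$, then $Ee^Y$ has positive real part and $|\Log Ee^Y|\le1$.
\end{lemma}

\begin{proof}
A holomorphic $f$ with $f'(0)\neq0$ and $\operatorname{Re}(1+zf''/f')>0$ maps the open unit disk onto a convex set \cite[Section 2.5]{Dur83}. For $f=\exp$ the condition reads $\operatorname{Re}(1+z)>0$. The image of the closed disk is therefore convex and contains $Ee^Y$. This image lies in the right half-plane, and $\Log$ maps it back onto the disk.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
We have $\sum_j|d_j|\le2^{k+1}$. For given $v$ and $j$, at most two values of $u$ contribute to $\phi^*(v)$. This proves the first claim.

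Fix $(h^{t-1},m^t)$. For real $x$, let $v(x)$ be the value $V(h^t,m^t)$ produced by \eqref{eq:rec} when $x$ is substituted for $h_t$ in the polynomial $U_\lambda$. This is meaningful because $Q$ does not depend on $h_t$. Put $p(x)=\exp(v(x)-V(h^{t-1},m^t))$. On $\Hq$, the function $p$ is the conditional law of $H_t$.

Fix $u\in\Hq$, and replace $h_t=u$ by a complex $x$ with $|x-u|\le1/(2w)$. Every terminal value changes by at most $w|x-u|+w|x-u|^2/2\le1$ in modulus. Going backwards, a machine step averages the changes $Y$ at its successors. A human step turns them into $\Log Ee^Y$, where the expectation is under the unperturbed human. By Lemma~\ref{lem:disk} and induction, all changes are holomorphic in $x$ and have modulus at most $1$. So $p$ extends to this disk, with $|p(x)|\le e\,p(u)$. Differentiating the same recursion at $x=u$ gives
\[
p'(u)=p(u)\,E[G_t\mid h^{t-1},m^t,H_t=u].
\]

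The points $u+s_uj\rho$, for $0\le j\le k$, belong to $\Hq$ and lie within a quarter of the radius from $u$. By Cauchy's estimates, at these points $p$ differs from its Taylor polynomial of degree $k$ by at most $e\,p(u)4^{-k}/3\le4^{-k}p(u)$. The differentiation formula is exact for that polynomial. Therefore
\[
\Big|p'(u)-\frac{s_u}\rho\sum_jd_j\,p(u+s_uj\rho)\Big|\le16wk\cdot2^{k+1}\cdot4^{-k}p(u).
\]
Multiply by $\phi(u)$ and sum over $u\in\Hq$.
\end{proof}

Since $H_t$ is independent of later machine actions, $B=E[HM^\top]$. The residual $R=H-\mu-BM$ thus has mean zero, is uncorrelated with $M$, and has covariance $\Sigma$. From
\[
G=(\theta+J\mu)+(K+JB)M+JR
\]
we obtain the last two equations of \eqref{eq:system}, and also
\[
J\Sigma=E[GR^\top]=E[GH^\top]-g\mu^\top-E[GM^\top]B^\top .
\]
For $s\le t$, the $(t,s)$ entry of the last product involves only $E[G_tM_r]$ with $r\le s\le t$. This proves the first equation of \eqref{eq:system}. The next two lemmas show that it determines $J$ stably.

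\begin{lemma}\label{lem:cov}
With $\kappa=e^{-4w}/16$, we have $(\kappa/T)I\preceq\Sigma\preceq TI$.
\end{lemma}

\begin{proof}
The upper bound follows from $\operatorname{tr}\Sigma\le T$. For the lower bound, let $|x_t|=\|x\|_\infty=1$. It suffices to show that $E(x^\top R)^2\ge\kappa$.

The cyclic shift of $\Hq$ by $\lfloor q/2\rfloor$ positions moves every level by at least $1$. Apply it to $H_t$ and leave the rest of the trajectory unchanged. Each machine action is still uniform and independent of the past, so the new law is $P'Q$ for a human model $P'$. The map is a bijection, so it preserves the joint entropy, which equals the causal entropy plus $T\log2$. It changes $U_\lambda$ by at most $2w$. By Lemma~\ref{lem:var}, $D(P'\|P_{U_\lambda})\le2w$.

Let $\alpha$ be the original probability of the event $|x^\top R|\ge1/2$. The shift changes $x^\top R$ by at least $1$, so the same event has probability at least $1-\alpha$ under $P'$. By data processing,
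\[
2w\ge(1-\alpha)\log(1/\alpha)-\log2 .
\]
Thus either $\alpha\ge1/2$ or $\alpha\ge e^{-4w}/4$. In both cases $E(x^\top R)^2\ge\alpha/4\ge\kappa$.
\end{proof}

\begin{lemma}\label{lem:tri}
If $0\prec aI\preceq S\preceq bI$ and $X$ is symmetric, then $\|X\|_F\le\sqrt{2b/a^3}\,\|\low(XS)\|_F$.
\end{lemma}

\begin{proof}
Write $S=AA^\top$ with $A$ lower triangular. Write $XS=Y+Z$ with $Y=\low(XS)$, so that $Z$ is strictly upper triangular. Then
\[
A^\top XA=A^\top YA^{-\top}+A^\top ZA^{-\top},
\]
and the last term is strictly upper triangular. The left side is symmetric, so its Frobenius norm is at most $\sqrt2$ times that of its lower part. Hence $\|A^\top XA\|_F\le\sqrt{2b/a}\,\|Y\|_F$. Finally, $\|X\|_F\le a^{-1}\|A^\top XA\|_F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that all entries of $\mu$, $B$, $E[HH^\top]$, $g$, $\Gamma$ and $F$ are estimated within $\eta\le\kappa/(10T^3)$. The entries of the first three, and of their estimates, are bounded by $1$. The entries of the last three are bounded by $w$. So each entry of $\Sigma$ has error at most $5T\eta$, and each entry on the right of the first equation in \eqref{eq:system} has error at most $5wT\eta$.

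By Lemma~\ref{lem:cov}, $(\kappa/2T)I\preceq\hat\Sigma\preceq2TI$. By Lemma~\ref{lem:tri}, the square linear system for $\hat J$ is nonsingular. The entries of $\low((\hat J-J)\hat\Sigma)$ are at most $10wT\eta$ in absolute value, so the same lemma gives $\|\hat J-J\|_F\le e^{O(w)}T^4\eta$. The other two equations then give
\[
\|\hat\lambda-\lambda\|_1\le e^{O(w)}T^7\eta .
\]
Clipping cannot increase this error. Choose $\eta=\epsilon e^{-O(w)}T^{-7}$ so that it is at most $\epsilon/2$. The loss is then at most $\epsilon$ by \eqref{eq:gap}.

Let $k$ be the least positive integer with $32wk2^{-k}\le\eta/2$. Then $k=O(w+\log(T/\epsilon))$, so $q-1\ge16wk$ if $C$ is large enough. By Lemma~\ref{lem:euler}, each of the $O(T^2)$ empirical averages has bias at most $\eta/2$. Its summands are bounded by $64wk2^k=O(w^2k^2/\eta)$. By Hoeffding's inequality, polynomially many trajectories make all sampling errors at most $\eta/2$ with probability at least $2/3$.
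\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Suppose that such an estimator exists. Given an $\ell$-bit Blum integer $N$ and $z\in\JN$, we use Lemma~\ref{lem:hard} to compute $\chi(z)$. Put $T=T_0^{\lceil1/\delta\rceil}$ and $r=T/T_0\ge T^{1-\delta}$. For large $\ell$ we have $q(T)\le\ell$, and $1/\Delta$ is polynomial in $\ell$.

\emph{The instance.}
Draw $i\in\{1,\dots,r\}$, $e_j\in\{0,1\}$ and $x_j\in\mathbb Z_N^*$ uniformly and independently. Set $z_j=(-1)^{e_j}x_j^2$ for $j\ne i$, and $z_i=(-1)^{e_i}x_i^2z$. The $z_j$ are independent and uniform in $\JN$, and they are independent of $i$. We know $\zeta_j:=\chi(z_j)$ for $j\neq i$, and it suffices to find $\zeta_i$.

Divide the rounds into $r$ consecutive segments of length $T_0$. Let $a_j$ be the first response in segment $j$. Let $U$ be the sum of the rewards $U_{z_j}$, each on its own segment. Then
\[
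U=U^\circ+\Delta\sum_j\zeta_ja_j ,
\]
where $U^\circ$ is known and contains all of $J$ and $K$. The recursion \eqref{eq:rec} splits over the segments, so they are independent under $P_UQ$. We can therefore simulate the data and run the estimator to obtain $\hat U$. We use polynomially many simulated samples in total, so the simulation errors change all probabilities by $o(1)$.

\emph{Perturbing a segment.}
Let $\alpha=p_*^2\Delta/80$. For $s\in\{-1,1\}$, the \emph{$s$-perturbation} of segment $j$ is as follows: if $a_j=-s$, then with probability $\alpha$ redraw the segment conditionally on $a_j=s$. Since $a_j$ is independent of everything before it, this only changes the human's law for $a_j$. It moves a mass between $\alpha p_*$ and $\alpha$ from $-s$ to $s$. Bounding relative entropy by the $\chi^2$-divergence shows that it costs at most $2\alpha^2/p_*$.

Consider the following process, which starts from $P_0=P_U$. For $j=1,\dots,r$, let
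\[
g_j=E_{P_{j-1}}[\hat U-U^\circ\mid a_j=1]-E_{P_{j-1}}[\hat U-U^\circ\mid a_j=-1].
\]
Compute by sampling an estimate $\hat g_j$ with error at most $\xi=p_*\Delta/40$. Since $\hat U-U^\circ$ is polynomially bounded, this takes polynomial time, and all estimates succeed with probability $1-o(1)$. Let $s_j\in\{-1,1\}$ be the sign of $\hat g_j-2\Delta\zeta_j$. Obtain $P_j$ from $P_{j-1}$ by the $s_j$-perturbation of segment $j$.

\emph{A good fit reveals most of the $\zeta_j$.}
Replacing $U^\circ$ by $U$ in the definition of $g_j$ subtracts $2\Delta\zeta_j$. Hence
\[
E_{P_j}[\hat U-U]-E_{P_{j-1}}[\hat U-U]\ \ge\ \alpha p_*|\hat g_j-2\Delta\zeta_j|-\alpha\xi .
\]
Call $j$ \emph{bad} if $|\hat g_j-2\Delta\zeta_j|\ge\Delta$. If at least $r/10$ indices are bad, then \eqref{eq:test} with $P=P_r$ gives
\begin{equation}\label{eq:final}
D(P_U\|P_{\hat U})\ \ge\ r\Big(\frac{\alpha p_*\Delta}{10}-\alpha\xi-\frac{2\alpha^2}{p_*}\Big)=\frac{r\,p_*^3\Delta^2}{1600}.
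\end{equation}
For a large enough absolute constant $C$, this exceeds $T^{1-\delta}e^{-Cq}$. So, with probability at least $2/3-o(1)$, fewer than $r/10$ indices are bad.

The process depends only on $z_1,\dots,z_r$ and fresh randomness, so it is independent of $i$. Thus $i$ is not bad with probability at least $3/5-o(1)$. In that case $\zeta_i=1$ exactly when $\hat g_i>\Delta$. Running the process as far as $\hat g_i$ requires only $\zeta_1,\dots,\zeta_{i-1}$, which we know. We have computed $\chi(z)=\zeta_i\oplus e_i$ with probability at least $3/5-o(1)$. Repetition and a majority vote contradict Assumption~\ref{as:qr}. \qed

\section{Proof of Lemma \ref{lem:hard}}\label{app:hard}

The interaction has three phases. The human gives a response $a$, the machine sends random bits, and the human gives an answer that a circuit checks against these bits. The number of acceptable answers is random, and its law depends on $\chi(z)$. We first realize the last phase with pairwise weights, then choose the two laws, and then conceal which one applies. An error is \emph{negligible} if it is $2^{-\Omega(\ell)}$. All sampling is up to negligible error.

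\subsection{Circuits as pairwise models}\label{app:embed}

\begin{lemma}\label{lem:block}
Let $\bar h$ be the average of $h\in\Hq^L$, and give $h$ probability proportional to $e^{50L\bar h^2}$. There is $\mu\in[1/2,1]$, depending only on $q$, such that for all $\eta>0$,
\[
\Pr\big(\,\big||\bar h|-\mu\big|>\eta\,\big)\le O(1)\,e^{-\Omega(L\eta^2)},
\]
with absolute constants.
\end{lemma}

\begin{proof}
Let $\Lambda(s)=\log\big(q^{-1}\sum_{u\in\Hq}e^{su}\big)$ and $\psi(y)=\Lambda(100y)-50y^2$. Both functions are even. We have $e^{50L\bar h^2}\propto\int e^{100Ly\bar h-50Ly^2}dy$. So we may draw $y$ with density proportional to $e^{L\psi(y)}$, and then draw independent coordinates with probabilities proportional to $e^{100yu}$ and mean $\Lambda'(100y)$.

On $[0,1/2]$ we have $\psi(y)\le100y-50y^2\le37.5$. At least $1/32$ of the levels lie in $[15/16,1]$, so $\psi(1)\ge43.75-\log32>40$. With $b=1/(q-1)$ we have $\sum_ue^{su}=\sinh(qbs)/\sinh(bs)$. Hence $0\le\Lambda''(s)\le b^2/\sinh^2(bs)\le s^{-2}$. It follows that $\psi''\le-96$ on $[1/2,\infty)$ and $\psi''\ge-100$ everywhere.

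Thus $\psi$ has a unique maximizer $\mu$ on $[0,\infty)$. It satisfies $1/2<\mu=\Lambda'(100\mu)\le1$, and
\[
-50(y-\mu)^2\le\psi(y)-\psi(\mu)\le-(y-\mu)^2\qquad(y\ge0).
\]
Therefore $\Pr(||y|-\mu|>t)=O(e^{-Lt^2})$. Since $\Lambda'$ is $1$-Lipschitz, Hoeffding's inequality given $y$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:embed}
Let $n\ge q$. There is a function $\gamma$ on $[-1,1]$, depending only on $(n,q)$, with $\gamma(0)=0$ and $1/2\le\gamma'\le2$, which can be computed to polynomially many bits in polynomial time and has the following property.

Let $\mathcal C(m,\omega)$ be a circuit on $\pm1$ inputs with at most $n$ inputs and gates in total. Suppose that the set $\mathcal A(m)$ of accepted strings $\omega$ is nonempty for every $m$. One can compute in polynomial time a function $U(a,m,h)$ of $a\in[-1,1]$, $m$ and polynomially many responses $h$. It is pairwise, with width at most $w_0$ and with total weight at most $2$ on $a$. For all $a$ and $m$:
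\begin{enumerate}
\item[(a)] For a constant $c$ independent of $(a,m)$,
\[
\log\sum_he^{U(a,m,h)}=c+\log\sum_{\omega\in\mathcal A(m)}e^{\gamma(a\omega_1)}+O(2^{-n}).
\]
\item[(b)] A polynomial-time randomized map $(a,m,\omega)\mapsto h$ takes the law proportional to $e^{\gamma(a\omega_1)}$ on $\mathcal A(m)$ to within total variation $O(2^{-n})$ of the law proportional to $e^{U(a,m,h)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A spin system.}
We may assume, at the cost of a constant factor in $n$, that every gate is an AND of two possibly negated arguments, with $+1$ meaning true. We build a function $\mathcal E(\sigma)=\sum_ec_e\sigma^e$ of spins $\sigma_v\in\{-1,1\}$. Each term $e$ is a vertex or an edge, and $\sigma^e=\prod_{v\in e}\sigma_v$. Put $n_*=30n^2$ and $W=n_*+n$. A \emph{wire} is a path of $n$ edges, each with coefficient $W$.
\begin{itemize}
\item Each input has a vertex. The vertex $v$ of $m_j$ carries the term $Wm_j\sigma_v$.
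\item Each gate has two new vertices $u_1,u_2$, joined by wires to the vertices holding its arguments. It also has four vertices $o_\varepsilon$, for $\varepsilon\in\{-1,1\}^2$, with the \emph{gate terms}
\[
W\sigma_{o_\varepsilon}(\varepsilon_1\sigma_{u_1}+\varepsilon_2\sigma_{u_2}-1).
\]
A wire leaves each $o_\varepsilon$. The value of the gate is held at the far end of the wire whose $\varepsilon$ matches the gate's negations.
\item The vertex $v$ holding the circuit's output carries the term $W\sigma_v$.
\item One further wire leaves the vertex of $\omega_1$. Its far end $v$ carries the \emph{$a$-term} $a\sigma_v$.
\end{itemize}
There are at most $n_*$ vertices and at most $n_*$ terms. Whatever the values of $\sigma_{u_1}$ and $\sigma_{u_2}$, the terms of a gate have maximum sum $6W$. It is attained exactly when each $\sigma_{o_\varepsilon}$ is the AND of $\varepsilon_1\sigma_{u_1}$ and $\varepsilon_2\sigma_{u_2}$. Call $\sigma$ \emph{valid} if it is the correct evaluation of all vertices on some $\omega\in\mathcal A(m)$. Apart from the $a$-term, all valid $\sigma$ have the same value of $\mathcal E$, independent of $m$. Every other $\sigma$ has a value smaller by at least $2W$.

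\emph{Blocks of responses.}
Let $\eta=1/(6n_*W)$. Replace the number $\mu$ of Lemma~\ref{lem:block} by a rational in $[1/2,1]$ within $\eta/4$ of it. Give each vertex a block of $L$ responses with average $\bar h_v$, and define
\[
U=50L\sum_v\bar h_v^2+\mathcal E\big((\bar h_v/\mu)_v\big).
\]
For $L\ge4n_*W$, each response in a block has total weight at most $101$, and $a$ has total weight $1/\mu\le2$.

Write $\bar h_v/\mu=\sigma_vR_v$ with $R_v\ge0$. Call $h$ \emph{good} if $|R_v-1|\le\eta$ for all $v$. The second summand of $U$ is at most $4n_*W$ in absolute value. By Lemma~\ref{lem:block}, we can choose $L$, polynomial in $n$, so that configurations that are not good carry a fraction $O(2^{-n})$ of $\sum_he^U$.

Use as reference the law defined by the first summand of $U$, conditioned on being good. Under it the signs are uniform and independent of the $R_v$, which are i.i.d. Up to a common factor, the good configurations with signs $\sigma$ have total weight
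\begin{equation}\label{eq:phase}
e^{\mathcal E(\sigma)}\,Ee^{Y_\sigma},\qquad Y_\sigma=\sum_ec_e\sigma^e(R^e-1),\qquad |Y_\sigma|\le3\eta n_*W=\tfrac12 .
\end{equation}
The invalid $\sigma$ together have relative weight at most $2^{n_*}e^{3-2W}=O(2^{-n})$.

\emph{Valid configurations are balanced.}
By Lemma~\ref{lem:disk}, the function $s\mapsto\Log Ee^{sY_\sigma}$ is holomorphic and bounded by $1$ for $|s|<2$. By Cauchy's estimates, $\log Ee^{Y_\sigma}$ is within $2^{-n}$ of its cumulant expansion to order $n$, namely
\begin{equation}\label{eq:cum}
\sum_{j=1}^n\frac1{j!}\sum_{e_1,\dots,e_j}\Big(\prod_{i=1}^jc_{e_i}\sigma^{e_i}\Big)\operatorname{cum}(R^{e_1}-1,\dots,R^{e_j}-1).
\end{equation}
A joint cumulant vanishes if its arguments split into two independent groups. So only families $e_1,\dots,e_j$ that are connected through shared vertices contribute. Wires have $n$ edges. A contributing family that contains a gate term therefore stays within that gate and its six wires, without reaching their far ends. One that contains the $a$-term stays within the last wire.

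Let $\sigma$ be valid. Every term other than the gate terms and the $a$-term has $c_e\sigma^e=W$. There are three kinds of families.
\begin{itemize}
\item Families with no gate term and no $a$-term contribute a constant.
\item Consider the families that contain a term of a given gate. The three signed coefficients $c_e\sigma^e$ of the gate terms at $o_\varepsilon$ depend only on $(\varepsilon_1\sigma_{u_1},\varepsilon_2\sigma_{u_2})$. Changing the arguments of the gate therefore permutes the four vertices $o_\varepsilon$, together with their wires. The $R_v$ are i.i.d., so the total contribution is again constant.
\item Families that contain the $a$-term contribute exactly as they would on an isolated wire.
\end{itemize}
With $R_0,\dots,R_n$ i.i.d.\ as above, define
\[
\gamma(u)=\log\frac{E\exp\big(W\sum_{i=1}^nR_{i-1}R_i+uR_n\big)}{E\exp\big(W\sum_{i=1}^nR_{i-1}R_i\big)} .
\]
Expand the numerator and the denominator as in \eqref{eq:cum}. This shows that the third contribution, plus the term $a\omega_1$ of $\mathcal E(\sigma)$, equals $\gamma(a\omega_1)+O(2^{-n})$. So for valid $\sigma$ the weight in \eqref{eq:phase} is a constant times $e^{\gamma(a\omega_1)+O(2^{-n})}$. This proves (a).

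The derivative $\gamma'$ is a weighted mean of $R_n$, so it lies in $[1-\eta,1+\eta]$. A block average takes at most $qL$ values, and its law can be computed by convolution. Hence $\gamma$ can be computed by multiplying matrices of polynomial size.

For (b), compute $\sigma$ from $(m,\omega)$. Draw the blocks from the reference law given these signs, by dynamic programming on partial sums. Accept with probability $e^{Y_\sigma-1/2}\ge e^{-1}$, and otherwise repeat.
\end{proof}

\emph{Remark:} Let the circuit accept the string of all $-1$'s and the strings $(1,x)$ for which $x$ satisfies a given formula, and take $a=0$. If the formula is satisfiable, the block of $\omega_1$ is positive with probability at least $1/2-o(1)$. Otherwise this probability is $o(1)$. This proves the NP-hardness mentioned in Section~\ref{sec:upper}.

\subsection{Two lotteries with the same slopes}

Let $d$ be the power of two with $2q\le d<4q$. For a law $\pi$ on $\{0,\dots,2q-1\}$, let $E_\pi$ refer to the following lottery: draw $j$ from $\pi$, and let $X$ be $1/d$ times a sum of $j$ independent fair signs.

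\begin{lemma}\label{lem:lottery}
There is an absolute integer constant $C_1$ such that the following holds with $\Delta=2^{-C_1q}$. Suppose that the numbers $y_a$, for $a\in\Hq$, lie in $[1+e^{-4},1+e^4]$ and decrease by at least $e^{-4}/q$ from each level to the next. Then there are laws $\pi_0,\pi_1$ and a number $c$ such that, for all $a\in\Hq$,
\begin{equation}\label{eq:match}
E_{\pi_0}\frac1{y_a+X}=E_{\pi_1}\frac1{y_a+X},\qquad
E_{\pi_0}\log(y_a+X)=E_{\pi_1}\log(y_a+X)+\Delta a+c .
\end{equation}
\end{lemma}

\begin{proof}
Let $s_1<\dots<s_q$ be the numbers $y_a^2$, and let $I_i=[s_i,s_{i+1}]$. Put $x_j=j/d$ and
\[
\Pi(s)=\prod_{i=1}^q(s-s_i),\qquad \Xi(s)=\prod_{j=0}^{2q-1}(s-x_j^2).
\]
On $[s_1,s_q]$ we have $e^{-O(q)}\le\Xi\le e^{O(q)}$, and on $[0,s_q]$ we have $|\Pi|\le e^{O(q)}$. A point in the middle third of $I_i$ is at distance $\Omega(j/q)$ from the $j$th node on either side, and from $I_{i\pm j}$. Since $i!\,j!\ge((i+j)/2e)^{i+j}$, we get $|\Pi|\ge e^{-O(q)}$ at such a point. In particular $\int_{I_i}|\Pi|/\Xi\ge e^{-O(q)}$.

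\emph{An interpolation bound.}
Let $\tau_1,\dots,\tau_{q-1}$ be independent, where $\tau_i$ has density proportional to $|\Pi|/\Xi$ on $I_i$. Then $\tau_i$ lies in the middle third with probability at least $e^{-O(q)}$. On that event $\prod_{k\ne i}|\tau_i-\tau_k|\ge e^{-O(q)}$. Write $\Vd(\tau)=\prod_{i<k}(\tau_k-\tau_i)\ge0$, and let $\tau_{-i}$ omit $\tau_i$. It follows that
\[
E\Vd(\tau)\ge e^{-O(q)}E\Vd(\tau_{-i})>0 .
\]
For a polynomial $f$ of degree at most $q-2$, Lagrange's formula and independence give
\[
f(s)\,E\Vd(\tau)=\sum_i\pm\,Ef(\tau_i)\cdot E\Big[\Vd(\tau_{-i})\prod_{k\neq i}(s-\tau_k)\Big].
\]
Hence $\max_{[0,1]}|f|\le e^{O(q)}\max_i|Ef(\tau_i)|$. In particular the linear map $f\mapsto(Ef(\tau_i))_i$ is injective, and therefore bijective. The sign of $\Pi/\Xi$ is constant inside each $I_i$. So there is such a polynomial $f$ with
\[
\int_{I_i}\frac{f\Pi}{\Xi}=-\frac2{q-1}\quad\text{for all }i,\qquad \max_{[0,1]}|f|\le e^{O(q)} .
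\]

\emph{A signed lottery.}
Expand in partial fractions:
\[
\frac{f(s)\Pi(s)}{\Xi(s)}=\sum_{j=0}^{2q-1}\frac{\nu_j}{s-x_j^2}.
\]
The numerator has degree at most $2q-2$, so $\sum_j\nu_j=0$. Also $|\nu_j|\le e^{O(q)}$, because
\[
|\Xi'(x_j^2)|\ge\prod_{k\ne j}(x_j-x_k)^2\ge e^{-O(q)} .
\]
Let $\nu=\sum_j\nu_j(\delta_{x_j}+\delta_{-x_j})$ and $\Psi(s)=\sum_j\nu_j\log(s-x_j^2)$. Then $\int\log(y+x)\,d\nu(x)=\Psi(y^2)$ and $\Psi'=f\Pi/\Xi$. By the choice of $\Pi$ and $f$,
\[
\int\frac{d\nu(x)}{y_a+x}=2y_a\Psi'(y_a^2)=0,\qquad \int\log(y_a+x)\,d\nu(x)=a+\text{const}.
\]

\emph{Probability laws.}
Let $\beta_j$ be the law of $X$ given $j$. Its Fourier transform is $\cos^j(t/d)$, and that of $\delta_{x_j}+\delta_{-x_j}$ is $2\cos(jt/d)$. The absolute values of the coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Thus $\nu=\sum_{j<2q}\kappa_j\beta_j$ with $|\kappa_j|\le e^{O(q)}$. Since $\nu$ has total mass zero, $\sum_j\kappa_j=0$. Take $\pi_1(j)=1/(2q)$ and $\pi_0(j)=\pi_1(j)+\Delta\kappa_j$. The latter is nonnegative if $C_1$ is large enough.
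\end{proof}

\subsection{Concealing the lottery}

The circuit built below has size bounded by a fixed polynomial in $\ell$, whatever the laws $\pi_0,\pi_1$ are. Fix $n\ge\ell$ to be such a bound. This determines $\gamma$ in Lemma~\ref{lem:embed}. Put
\[
y_a=1+e^{\gamma(-a)-\gamma(a)} .
\]
These numbers satisfy the hypotheses of Lemma~\ref{lem:lottery}. The conditions \eqref{eq:match} are linear in $(\pi_0,\pi_1,c)$, have bounded coefficients, and are feasible. By linear programming and rounding, we can find laws whose probabilities are multiples of $2^{-\ell}$ and which satisfy \eqref{eq:match} up to negligible error. Write $\zeta=\chi(z)$.

\emph{A random set.}
Let $b$ be a string of $\log_2d+\ell$ bits. Its first $\log_2d$ bits give an offset $o\in\mathbb Z_d$. The remaining bits give a number $j$ through the quantile function of $\pi_\zeta$. Let $S=\{o+1,\dots,o+j\}\subset\mathbb Z_d$. For uniform $b$, the law of $S$ is invariant under rotation and $|S|$ has law $\pi_\zeta$.

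Whether $i\in S$ is decided by a decision tree that reads $\zeta$ and $o$ and then compares the remaining bits with a threshold. This tree has $O(d\ell)$ nodes. By adding redundant queries, we give all $d$ trees the same number $s$ of nodes.

\emph{From trees to ranks.}
For tree $i$ define an $s\times s$ matrix $A_i$ over $\mathbb F_2$, acting on vectors $\beta$ indexed by the nodes. For a non-root node $v$, let
\[
(A_i\beta)_v=\beta_v+e_v\,\beta_{\mathrm{parent}(v)},
\]
where $e_v=1$ if the bit queried at the parent leads to $v$, and $e_v=0$ otherwise. The root coordinate of $A_i\beta$ is the sum of $\beta_v$ over the leaves that answer ``$i\notin S$''. The kernel of the non-root rows is spanned by the indicator of the computation path. So $A_i$ is invertible if $i\notin S$, and it has a one-dimensional kernel if $i\in S$.

\emph{Challenges and answers.}
A \emph{challenge} consists of elements of $\JN$: a key $k_j$ for each bit of $b$, and a target $g_{i,v}$ for each tree $i$ and node $v$. It determines $b$ by $b_j=\chi(k_j)$. Every entry of $A_i$ is one of the expressions
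\[
0,\quad1,\quad b_j,\quad1+b_j,\quad\zeta,\quad1+\zeta .
\]
Replace these by $1,-1,k_j,-k_j,z,-z$, respectively. The resulting matrix $\tilde A_i$ is efficiently computable, and $\chi(\tilde A_i)=A_i$ entrywise.

A \emph{certificate for $i$} is a pair $(\beta,x)\in\{0,1\}^s\times(\mathbb Z_N^*)^s$ such that
\begin{equation}\label{eq:cert}
g_{i,v}=x_v^2\prod_u\tilde A_i(v,u)^{\beta_u}\qquad\text{for all }v .
\end{equation}
There are $4^sn_i$ certificates, where $n_i$ is the number of solutions of $A_i\beta=\chi(g_i)$. For a uniform challenge, the $n_i$ are independent given $b$. We have $n_i=1$ for $i\notin S$, and $n_i$ is uniform on $\{0,2\}$ for $i\in S$. Therefore
\[
X:=\frac1d\sum_i(n_i-1)
\]
follows the lottery $\pi_\zeta$.

The circuit reads a challenge from the machine's bits $m$. Each element is the first of $5\ell$ fresh $\ell$-bit numbers that represents a member of $\JN$ in $[0,N)$, or is $1$ if there is none. Since $|\JN|\ge2^\ell/7$, the challenge is uniform up to negligible error. The circuit accepts two kinds of strings $\omega$, each with a unique encoding:
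\begin{itemize}
\item $\omega_1=1$, followed by an index $i$ and a certificate for $i$;
\item $\omega_1=-1$, followed by one of $d4^s$ fixed strings. We call this \emph{abstaining}.
\end{itemize}
The circuit can be built from $(N,z)$ without knowing $\zeta$, and
\begin{equation}\label{eq:count}
\sum_{\omega\in\mathcal A(m)}e^{\gamma(a\omega_1)}=d4^se^{\gamma(a)}(y_a+X).
\end{equation}

\emph{The human.}
Apply Lemma~\ref{lem:embed} to this circuit. Let $a=h_1$. Let the machine's actions in the following rounds supply the bits $m$, and place the blocks in the rounds after those. Pad to $T_0$ rounds. All other actions have weight zero, so they are uniform and independent. This defines $\lambda(z)$.

The reward $U_z$ has width at most $w_0$ and does not involve $m_1$. Changing $h_1$ changes every terminal value by at most $2w_0$, so each value of $H_1$ has probability at least $p_*$. This proves part (a) of Lemma~\ref{lem:hard}.

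\subsection{The sampler}

Machine actions during the last phase have no effect on $U_z$. By \eqref{eq:rec}, given $(a,m)$ the blocks therefore have the law in Lemma~\ref{lem:embed}(b). By Lemma~\ref{lem:embed}(a) and \eqref{eq:count}, the law of $H_1$ is, up to negligible error, proportional to
\[
\exp\big(\zeta\Delta a+\gamma(a)+E_{\pi_\zeta}\log(y_a+X)\big).
\]
By \eqref{eq:match} this law is the same for both values of $\zeta$, so we can draw $a$. It remains to draw a uniform challenge together with an accepted $\omega$ whose conditional probability is proportional to $e^{\gamma(a\omega_1)}$.

The \emph{outcome} of $\omega$ is either ``abstain'' or the index $i$ of its certificate. Given $a$ and the challenge, these outcomes have probabilities
\begin{equation}\label{eq:outcome}
\frac{y_a-1}{y_a+X}\qquad\text{and}\qquad\frac{n_i}{d(y_a+X)},
\end{equation}
respectively. They depend on the challenge only through its \emph{plaintext}, the list of values of $\chi$ on its elements. Average over the challenge. By \eqref{eq:match}, the probability of abstaining is the same for both values of $\zeta$. By rotational symmetry, the $d$ indices share the remaining probability equally. So the law of the outcome given $a$ does not depend on $\zeta$, up to negligible error. Since $|X|\le1$ and $En_i=1$, each outcome has probability $\Omega(1/d)$. We proceed as follows.
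\begin{enumerate}
\item Draw the outcome from this common law.

\item For each guess $\zeta'\in\{0,1\}$, draw a plaintext from its conditional law given $a$ and the outcome, as if $\zeta$ were $\zeta'$. This is done by rejection sampling with \eqref{eq:outcome}, where the $n_i$ are found by Gaussian elimination.

\item For each position, let $t_0,t_1$ be the bits of the two plaintexts. Output
\[
x^2(-1)^{t_0}z^{t_0+t_1}
\]
with a fresh uniform $x\in\mathbb Z_N^*$. This is a uniform element of $\JN$ on which $\chi$ equals $t_\zeta$. The resulting challenge therefore has the correct conditional law given $a$ and the outcome.

\item If the outcome is ``abstain'', choose a uniform abstaining string. If it is $i$, draw $(\beta,x)$ uniformly, redefine the targets $g_i$ by \eqref{eq:cert}, and use $(\beta,x)$ as the certificate.
\end{enumerate}

To justify Step 4, fix the outcome $i$ and all of the challenge except $g_i$. The triples $(g_i,\beta,x)$ that satisfy \eqref{eq:cert} correspond bijectively to the pairs $(\beta,x)$. Their probabilities are proportional to $1/(y_a+X)$. For each of them the linear system is solvable, so $n_i=|\ker A_i|$, which does not depend on $g_i$. Thus $X$ is the same for all these triples, and $(\beta,x)$ is uniform.

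Next we produce machine bits that encode the challenge. For each element, draw its $5\ell$ numbers uniformly and overwrite the first one that lies in $\JN$ by that element. Finally, apply the map of Lemma~\ref{lem:embed}(b) and fill in the unused actions uniformly. No step uses $\zeta$, and there are polynomially many negligible errors. This proves part (b) of Lemma~\ref{lem:hard}. \qed

\section{Proof of Theorem \ref{thm:feedback}}\label{app:feedback}

We modify Appendix~\ref{app:hard} so that $\Delta$ becomes an absolute constant. In the second round of a segment, the machine plays a bit $e$ that equals $1$ with probability $1/2+H_1/4$. Thus $E[e\mid H_1]=H_1/2$. All its other actions are uniform, and the challenge is read from later rounds.

Apply Lemma~\ref{lem:lottery} with two levels and with $y_{-1}=3$, $y_1=2$. Call its gap $\Delta_2$. Build the circuit as before, with $e$ as an additional input and with $(y_e-1)d4^s$ abstaining strings. Embed it by Lemma~\ref{lem:embed} with $a=0$, using responses in $\Hq$. The logarithm of the partition function of the last phase is now $\log(y_e+X)$, up to a constant and a negligible error.

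Give $h_1$ the linear weight $\zeta\Delta$, where $\Delta=\Delta_2/2$. Up to an additive constant and a negligible error, the log-probability of $H_1=u$ is
\[
\zeta\Delta u+E\big[E_{\pi_\zeta}\log(y_e+X)\bigm|H_1=u\big].
\]
By \eqref{eq:match}, changing $\zeta$ from $0$ to $1$ adds $\Delta u-\Delta_2u/2-c=-c$. So the law of $H_1$ does not depend on $\zeta$, up to negligible error. Each of its values has probability at least $p_*$, because $1\le y_e+X\le4$ and $\Delta\le1$. We simulate a segment by drawing $H_1$, then $e$, and then running the sampler of Appendix~\ref{app:hard} with $y_e$ in place of $y_a$. Hence Lemma~\ref{lem:hard} holds for this policy with a constant $\Delta$.

Now repeat Appendix~\ref{app:lower} with $\delta/2$ in place of $\delta$. Lemma~\ref{lem:var} holds for every policy, and the segments are still independent. Since $T$ is polynomial in $\ell$ and $q=T^{o(1)}$, we have $q\le\ell$ for large $\ell$. The bound \eqref{eq:final} becomes $\Omega(T^{1-\delta/2}/q^3)$, which exceeds $T^{1-\delta}$ for large $T$. \qed

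\end{document}
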